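# Hashing with Optimally Rounded Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hashing by principal component analysis and iterative quantization (PCA+ITQ) loses information twice: in the projection onto a subspace and in the binary quantization. Its generalized Nyström version bounds the first error and reduces the second by local search. We ask how well their sum can be optimized. The principal subspace can be arbitrarily poor for this purpose. For every code length, we give a randomized polynomial-time method that retains a fraction $2/\pi-\epsilon$ of the optimal energy, and we show that a larger constant is NP-hard. Equivalently, the approximation threshold of L1-PCA with any number $k$ of components is $\sqrt{2/\pi}$. The same algorithm attains the threshold of R1-PCA, which is $\mathbb E\chi_k/\sqrt k=1-1/(4k)+O(k^{-2})$. The best previous ratio known to us for general $k$ is $1/(2\sqrt2)$ for both problems. These results follow from a sharp rounding theorem: every matrix $0\preceq P\preceq I$ of trace at most $(\mathbb E\chi_k)^2$, a number exceeding $k-\frac12$, can be rounded to a rank-$k$ orthogonal projector without shortening any vector in expectation. We also give a guarantee for uniformly sampled columns.**

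***Keywords*—hashing; iterative quantization; L1-PCA; little Grothendieck inequality; semidefinite rounding; uniform sampling**

## I. Introduction

Learning to hash replaces data vectors by short binary codes, so that similarity search can be carried out in Hamming space [2], [3]. A common design projects the data onto $k$ directions and keeps the signs. In PCA+ITQ [2], the directions span the principal subspace and are rotated within it to reduce the quantization error.

Yun, Kim and Choi [1] made this design scalable by estimating the principal subspace from uniformly sampled rows and columns. Their theorem bounds the *matrix projection error*, while their algorithm goes on to reduce the *quantization error*. For orthonormal directions, these two squared errors add up to the error of reconstructing the data from its codes. This raises a question: which subspace should be handed to the quantizer, and how close to the best total can an efficient method come?

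Minimizing the total is equivalent to L1-PCA [4]. For one component, its approximation threshold is $\sqrt{2/\pi}\approx0.798$ [8], [9]. For several components, the orthogonality constraints obstruct the usual Gaussian rounding. Naor, Regev and Vidick [7] obtained the ratio $1/(2\sqrt2)\approx0.354$, both for L1-PCA and for its rotation-invariant relative R1-PCA [5]. Briët, Regev and Saket [8] asked what hardness results hold for robust PCA.

This paper makes three contributions: (1) a sharp theorem for rounding a fractional projector to an orthogonal projector; (2) the exact approximation thresholds of L1-PCA and R1-PCA for every $k$, attained by a single algorithm; (3) a guarantee for that algorithm on uniformly sampled columns, with no coherence assumption. The main work lies in the rounding theorem. The matching hardness is a short deduction from [8].

## II. Joint Projection and Quantization

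### A. Notation

Let $X=[x_1\cdots x_n]\in\mathbb R^{m\times n}$ and $1\le k\le m$. A *frame* is a matrix $U=[u_1\cdots u_k]\in\mathbb R^{m\times k}$ with $U^\top U=I$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute values of all entries. The vectors $g,g_1,g_2,\dots$ are independent standard Gaussians in $\mathbb R^m$.

Let $\chi_k$ be the length of a standard Gaussian in $\mathbb R^k$, and put
$$\kappa_k=\mathbb E\chi_k=\sqrt2\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)},\qquad \gamma_k=\frac{\kappa_k}{\sqrt k}.$$
Thus $\gamma_1=\sqrt{2/\pi}$, $\gamma_2\approx0.886$ and $\gamma_k\to1$.

Suppose that $u$ is a uniform unit vector in the range of a rank-$k$ orthogonal projector $\Pi$. Splitting a Gaussian into its length and direction gives
$$\mathbb E|\langle u,x\rangle|=\frac{\sqrt{2/\pi}}{\kappa_k}\,\|\Pi x\|. \tag{1}$$

### B. The Joint Problem

For a frame $U$, codes $Y\in\{\pm1\}^{k\times n}$ and a scale $\alpha\ge0$,
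$$\|X-\alpha UY\|_F^2=\|X-UU^\top X\|_F^2+\|U^\top X-\alpha Y\|_F^2. \tag{2}$$
The first term is the matrix projection error. The second is the objective of ITQ, whose updates are the same for every $\alpha>0$.

The left side equals $\|X\|_F^2-2\alpha\langle U^\top X,Y\rangle+\alpha^2nk$. It is minimized by $Y=\operatorname{sgn}(U^\top X)$, and its minimum over $\alpha$ is then
$$\|X\|_F^2-G(U;X)^2,\qquad G(U;X)=\frac{\|U^\top X\|_1}{\sqrt{nk}}.$$
We call $G(U;X)^2$ the *retained energy*.

Following [7], the optimal values of L1-PCA and R1-PCA are
$$L_k(X)=\max_U\|U^\top X\|_1,\qquad R_k(X)=\max_U\sum_i\|U^\top x_i\|.$$
We compare both with the semidefinite program
$$S_\tau(X)=\max\Big\{\sum_i\sqrt{x_i^\top Px_i}\ :\ 0\preceq P\preceq I,\ \operatorname{tr}P\le\tau\Big\}. \tag{3}$$
The Cauchy–Schwarz inequality, the choice $P=UU^\top$, and rescaling $P$ give, respectively,
$$L_k\le\sqrt k\,R_k,\qquad R_k\le S_k,\qquad \gamma_kS_k\le S_{\kappa_k^2}. \tag{4}$$

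### C. Previous Approximation Bounds

Computing $L_1=R_1$ is the little Grothendieck problem, for which Nesterov [9] obtained the ratio $\sqrt{2/\pi}$. McCoy and Tropp [6] used semidefinite rounding for L1-PCA, losing a logarithmic factor for general $k$. The constant ratio of [7] comes from the noncommutative Grothendieck inequality.

If $U^\top U=I$ is weakened to $\|U\|_F^2\le k$, R1-PCA becomes the rank-constrained problem of [10]. There, independent Gaussian columns give the ratio $\gamma_k$. Our result shows that exact orthonormality costs nothing further. The feasible set in (3) is standard, and related programs for minimizing distances to a subspace appear in [11], [12].

## III. Hashing with a Rounded Subspace

### A. A Family of Random Subspaces

Assume $k<m$. For $t\in\mathbb R^m$ and $\xi\in\mathbb R$, let
$$p_l(\xi)=\frac{e^{\xi+t_l}}{1+e^{\xi+t_l}},\qquad \mu(\xi)=\sum_{l=1}^mp_l(\xi),$$
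and define the probability density
$$\omega(\xi)\propto e^{k\xi/2}\prod_{l=1}^m(1+e^{\xi+t_l})^{-1/2}. \tag{5}$$
It satisfies
$$\omega'=-\tfrac12(\mu-k)\,\omega. \tag{6}$$
Since $\mu$ increases from $0$ to $m$, the density is log-concave with exponential tails.

Draw $\xi\sim\omega$ independently of the Gaussians, and set
$$y_1=\operatorname{diag}\big(\sqrt{p_l(\xi)}\big)g_1,\qquad y_j=\operatorname{diag}\big(e^{t_l/2}\big)g_j\quad(2\le j\le k). \tag{7}$$
Our random subspace is $F=\operatorname{span}(y_1,\dots,y_k)$. Its quality is governed by the numbers
$$B_l(t)=\mathbb E\sqrt{p_l(\xi)}.$$

This is a Gaussian range finder [13] with one modified vector. Gaussian sketches are known to act approximately like ridge regularization [14]. The modification gives an exact relation, with a random ridge parameter $e^{-\xi}$ (Lemma 1). The change of variables behind it is classical, and also shows that ellipsoids are generalized intersection bodies [15].

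### B. The Algorithm

Algorithm 1 solves (3) and then raises the parameters $t_l$ until each $B_l$ nearly reaches its target. This loop follows the idea of an ascending auction for substitute goods [16]. When $k=m$, we take $F=\mathbb R^m$ and start at Step 4.

**Algorithm 1** Hashing with a rounded subspace

*Input:* data $X$, code length $k$, accuracy $\epsilon\in(0,1)$, test point $x$.

*Output:* a $k$-bit code for $x$.

1. Solve (3) with $\tau=\kappa_k^2$. Choose orthonormal coordinates in which the solution is $P=\operatorname{diag}(b_1^2,\dots,b_m^2)$, with $b_l\ge0$.
2. Set $t=0$. While some $l$ has $B_l(t)<e^{-\epsilon}b_l$, increase one such $t_l$ by $\epsilon$.
3. Sample $F$ by (5) and (7).
4. Let $U$ be a uniformly random orthonormal basis of $F$.
5. Return $\operatorname{sgn}(U^\top x)$.

ITQ iterations may be inserted after Step 4. They leave $F$ unchanged and never decrease $\|U^\top X\|_1$.

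As is customary for semidefinite rounding, we work with real arithmetic and treat the semidefinite program, the eigendecomposition, and one-dimensional integration and sampling as exact polynomial-time primitives.

## IV. Examples

Three examples show why the subspace must change and what a rounding can achieve.

*The principal subspace can be arbitrarily poor.* Let $N\ge k$ be a power of two, and let $X$ be block diagonal with blocks $[I_k\ I_k]$ and $I_N$. All columns are unit vectors, and $XX^\top=2I_k\oplus I_N$. Every frame of the principal subspace has $\|U^\top X\|_1\le2k^{3/2}$. In contrast, $k$ normalized Hadamard columns in the second block give $k\sqrt N$. Exact PCA with the best rotation therefore retains at most a fraction $4k/N$ of the optimal energy. Appending $-X$ centers the data without changing this fraction.

*Unbiased rounding is insufficient.* Let $P=I_{k-1}\oplus N^{-1}I_N$. A random rank-$k$ projector with $\mathbb E\Pi=P$ must have the form $I_{k-1}\oplus uu^\top$. For uniform unit vectors $x$ in the second block, the mean of $\|\Pi x\|/\sqrt{x^\top Px}$ tends to $\sqrt{2/\pi}$ as $N\to\infty$. This is less than $\gamma_k$ for $k\ge2$.

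*Spherical data limit every rounding.* Let $x$ be uniform on the unit sphere of $\mathbb R^m$. For every frame $U$ and for $P=(\tau/m)I$,
$$\mathbb E\|U^\top x\|=\frac{\kappa_k}{\kappa_m},\qquad \mathbb E\|U^\top x\|_1=\frac{k\sqrt{2/\pi}}{\kappa_m},\qquad \sqrt{x^\top Px}=\sqrt{\frac\tau m}. \tag{8}$$
Finite point sets approximate these values uniformly in $U$, and $\kappa_m/\sqrt m\to1$.

## V. Approximation Bounds for the Rounded Subspace

### A. Hardness for One Component

The only hardness result we need is the following.

**Theorem 1** (Theorem 1.3 of [8]). *For every constant $\epsilon>0$, it is NP-hard to approximate $L_1(X)=\max_{\|u\|=1}\|u^\top X\|_1$ within a factor greater than $\sqrt{2/\pi}+\epsilon$.*

### B. Main Theorems

**Theorem 2.** *Let $0\preceq P\preceq I_m$, $k\le m$ and $\operatorname{tr}P\le\kappa_k^2$. There is a random rank-$k$ orthogonal projector $\Pi$, independent of $g$, such that*
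$$\mathbb Ef(\Pi g)\ge\mathbb Ef(P^{1/2}g) \tag{9}$$
*for every convex Lipschitz function $f$. In particular,*
$$\mathbb E\|\Pi x\|\ge\sqrt{x^\top Px}\qquad\text{for all }x\in\mathbb R^m. \tag{10}$$
*The bound $\kappa_k^2$ exceeds $k-\frac12$, and no larger bound independent of $m$ is possible.*

**Theorem 3.** *Algorithm 1 runs in time polynomial in $m$, $n$ and $1/\epsilon$, and its frame satisfies*
$$\mathbb E\|U^\top X\|_1\ge(1-\epsilon)\sqrt{2/\pi}\,L_k(X),\qquad \mathbb E\sum_i\|U^\top x_i\|\ge(1-\epsilon)\gamma_kR_k(X).$$
*Moreover,*
$$\sqrt{2k/\pi}\,S_k\le L_k\le\sqrt k\,S_k,\qquad \gamma_kS_k\le R_k\le S_k. \tag{11}$$
*For every fixed $k$, both lower bounds in (11) are sharp. For every fixed $k$ and $\delta>0$, it is NP-hard to approximate $L_k$ within $\sqrt{2/\pi}+\delta$, or $R_k$ within $\gamma_k+\delta$.*

The proof has three parts. We identify the distribution of $\Pi g$, show that $\sum_lB_l^2$ is always large enough, and show that Step 2 distributes this total as required. The case $k=m$ of Theorem 2 holds with $\Pi=I$, so the lemmas assume $k<m$.

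#### 1) Distribution of the Projected Gaussian

**Lemma 1.** *Conditionally on $F$, the vector $y_1$ in (7) is a standard Gaussian in $F$. Consequently, if $\Pi$ projects onto $F$, then $\Pi g$ and $y_1$ have the same distribution.*

*Proof:* Put $A=\operatorname{diag}(e^{t_l/2})$. Given $\xi$, the vector $y_1$ is Gaussian with inverse covariance $I+e^{-\xi}A^{-2}$. Its normalizing factor is proportional to
$$\prod_lp_l(\xi)^{-1/2}\propto e^{-m\xi/2}\prod_l(1+e^{\xi+t_l})^{1/2}.$$
The product cancels the one in (5). Hence $(\xi,y_1)$ has joint density proportional to
$$\exp\Big(-\frac{m-k}2\,\xi-\frac{\|y\|^2}2-\frac{e^{-\xi}\|A^{-1}y\|^2}2\Big).$$
Integrating over $\xi$ shows that $z=A^{-1}y_1$ has density proportional to
$$e^{-\|Az\|^2/2}\,\|z\|^{k-m}. \tag{12}$$

Let $E=\operatorname{span}(z,g_2,\dots,g_k)$, so that $F=AE$. Given $z$, the subspace $E$ is uniform among the $k$-dimensional subspaces containing $z$. Consider two measures on pairs $(z,E)$ with $z\in E$:

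- take $z$ from $\|z\|^{k-m}dz$, and then a uniform $E$ containing it;
- take a uniform $E$, and then $z$ from Lebesgue measure on $E$.

In polar coordinates $z=r\theta$, each is a constant times the product of $r^{k-1}dr$ and the unique rotation-invariant probability measure on pairs $(\theta,E)$. They are therefore proportional.

By (12), the conditional density of $z$ on $E$ is thus proportional to $e^{-\|Az\|^2/2}$. The map $A:E\to F$ has constant Jacobian, so the conditional density of $y_1$ on $F$ is proportional to $e^{-\|y\|^2/2}$. Finally, $E$ and $F$ determine each other. ∎

#### 2) Lower Bound for $\sum_lB_l^2$

**Lemma 2.** *For every $t\in\mathbb R^m$, we have $\sum_lB_l(t)^2\ge\kappa_k^2>k-\frac12$.*

*Proof:* Integrating (6) gives $\sum_l\mathbb Ep_l(\xi)=k$. Since also $\mathbb E\chi_k^2=k$, it suffices to prove
$$\sum_l\operatorname{Var}\sqrt{p_l(\xi)}\ \le\ \operatorname{Var}\chi_k\ <\ \tfrac12. \tag{13}$$

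Let $\xi_+,\xi_-$ be independent samples from $\omega$, and write $p_{l\pm}=p_l(\xi_\pm)$ and $\mu_\pm=\mu(\xi_\pm)$. The half-difference $d=(\xi_+-\xi_-)/2$ has the even density
$$h(d)=2\int\omega(s+d)\,\omega(s-d)\,ds.$$
The $s$-derivative of the integrand integrates to zero, while its $d$-derivative gives $h'$. By (6), these two facts read
$$\mathbb E[\mu_++\mu_-\mid d]=2k,\qquad \mathbb E[\mu_+-\mu_-\mid d]=-\frac{2h'(d)}{h(d)}. \tag{14}$$
The exponential tails justify these operations and the integration by parts below.

Since $0\le(\ln p_l)'\le1$, for $d\ge0$ we have $1\le p_{l+}/p_{l-}\le e^{2d}$. Therefore
$$\frac{p_{l+}-p_{l-}}{p_{l+}+p_{l-}}\le\tanh d,\qquad 0\le\frac{\sqrt{p_{l+}}-\sqrt{p_{l-}}}{\sqrt{p_{l+}}+\sqrt{p_{l-}}}\le\tanh\frac d2. \tag{15}$$

The first inequality gives $\mu_+-\mu_-\le(\mu_++\mu_-)\tanh d$. By (14),
$$-h'(d)/h(d)\le k\tanh d\qquad(d\ge0). \tag{16}$$
Let $h_k$ be the probability density proportional to $\cosh^{-k}d$. Inequality (16) says that $h/h_k$ is nondecreasing in $|d|$.

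The second inequality in (15) gives
$$\big(\sqrt{p_{l+}}-\sqrt{p_{l-}}\big)^2\le(p_{l+}-p_{l-})\tanh(d/2).$$
By symmetry this holds for negative $d$ as well. Put $\psi(d)=1/(2\cosh^2(d/2))$, the derivative of $\tanh(d/2)$. Summing over $l$ and using (14),
$$\begin{aligned}\sum_l\operatorname{Var}\sqrt{p_l}&=\tfrac12\,\mathbb E\sum_l\big(\sqrt{p_{l+}}-\sqrt{p_{l-}}\big)^2\\&\le-\int\tanh(s/2)\,h'(s)\,ds=\int\psi h\ \le\ \int\psi h_k.\end{aligned} \tag{17}$$
The last step is Chebyshev's association inequality under $h_k$: the function $\psi$ decreases in $|d|$, while $h/h_k$ is nondecreasing in $|d|$ and has mean one.

To evaluate $\int\psi h_k$, repeat the calculation with $\xi=\ln\chi_k^2$ and the single function $p(\xi)=\mu(\xi)=e^\xi$. The density of this $\xi$ is proportional to $\exp(k\xi/2-e^\xi/2)$, so (6) and (14) hold. Now $p_+/p_-=e^{2d}$, so the upper bounds in (15) and (16) are equalities. Hence $h=h_k$, and (17) holds with equality throughout. This gives $\operatorname{Var}\chi_k=\int\psi h_k<\frac12$ and proves (13). ∎

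#### 3) Termination of the Parameter Search

**Lemma 3.** *If $0\le b_l\le1$ and $\sum_lb_l^2\le\kappa_k^2$, Step 2 stops after $O(m^2\epsilon^{-2}\ln(2m/\epsilon))$ increments. At that point, $B_l(t)\ge(1-\epsilon)b_l$ for all $l$.*

*Proof:* Differentiating under the integral gives
$$\frac{\partial B_l}{\partial t_i}=\frac{\mathbf 1_{i=l}}2\,\mathbb E\big[\sqrt{p_l}\,(1-p_l)\big]-\frac12\operatorname{Cov}\big(\sqrt{p_l},p_i\big).$$
The covariance is nonnegative because both functions increase with $\xi$. An increment of $t_l$ therefore multiplies $B_l$ by at most $e^{\epsilon/2}$ and increases no other $B_i$. It follows that, throughout the loop,
$$t_l>0\quad\Longrightarrow\quad B_l\le e^{-\epsilon/2}b_l. \tag{18}$$

Consider any moment at which $T=\max_lt_l>0$. Put $\eta=\epsilon/(8m)$ and $\Lambda=\ln(1/\eta)$. By (18) and Lemma 2,
$$\sum_{l:\,t_l=0}B_l^2\ge(1-e^{-\epsilon})\kappa_k^2\ge\epsilon/4.$$
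Some index with $t_l=0$ thus has $\mathbb Ep_l\ge B_l^2\ge2\eta$. An index with $t_i=T$ has $\mathbb E(1-p_i)\ge1-B_i\ge\epsilon/4\ge2\eta$, again by (18). Since $p_l(\xi)\le e^\xi$ and $1-p_i(\xi)\le e^{-\xi-T}$, we obtain
$$\Pr(\xi\ge-\Lambda)\ge\eta,\qquad \Pr(\xi\le\Lambda-T)\ge\eta. \tag{19}$$

For $\xi\ge\Lambda$ we have $\mu\ge m-m\eta\ge k+\frac12$, so $(\ln\omega)'\le-\frac14$. The mass to the right of $\Lambda$ is therefore at most $4\omega(\Lambda)$. By (19), $\omega$ is at least $\eta/(2\Lambda+4)$ somewhere in $[-\Lambda,\Lambda]$.

For $\xi\le-T-\Lambda$ we have $\mu\le m\eta\le k-\frac12$, so $(\ln\omega)'\ge\frac14$. In the same way, $\omega$ reaches that level somewhere in $[-T-\Lambda,-T+\Lambda]$.

By log-concavity, $\omega$ is at least $\eta/(2\Lambda+4)$ between these two points. Its integral is one, so
$$T\le2\Lambda+(2\Lambda+4)/\eta.$$
The number of increments is at most $mT/\epsilon$. The final claim follows from the stopping rule. ∎

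#### 4) Combining the Lemmas

*Proof of Theorem 2:* Diagonalize $P$ and run Steps 2 and 3. For convex Lipschitz $f$,
$$\mathbb Ef(\Pi g)=\mathbb Ef(y_1)\ge\mathbb Ef\big(\operatorname{diag}(B_l)\,g\big)\ge\mathbb Ef\big((1-\epsilon)P^{1/2}g\big). \tag{20}$$
The equality is Lemma 1. The first inequality is Jensen's inequality over $\xi$. For the second, Lemma 3 shows that $\operatorname{diag}(B_l)g$ is distributed as $(1-\epsilon)P^{1/2}g$ plus an independent centered Gaussian, so Jensen's inequality applies again.

Rank-$k$ projectors form a compact set, on which $\Pi\mapsto\mathbb E_gf(\Pi g)$ is continuous. A weak subsequential limit of the laws of $\Pi$ as $\epsilon\to0$ therefore satisfies (9) for all $f$. Taking $f(y)=|\langle x,y\rangle|$ gives (10).

Finally, if (10) holds for $P=(\tau/m)I$, averaging it over the sphere and using (8) gives $\tau\le\kappa_k^2/\gamma_m^2$. This tends to $\kappa_k^2$ as $m\to\infty$. ∎

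*Proof of Theorem 3:* Lemma 3 gives the running time. Applying (20) with $f(y)=\sum_i|\langle x_i,y\rangle|$, and then (4), gives
$$\mathbb E\sum_i\|U^\top x_i\|\ge(1-\epsilon)S_{\kappa_k^2}\ge(1-\epsilon)\gamma_kS_k. \tag{21}$$
This also holds when $k=m$. Each column of $U$ is a uniform unit vector in $F$, so (1) gives
$$\mathbb E\|U^\top X\|_1=\frac{k\sqrt{2/\pi}}{\kappa_k}\,\mathbb E\sum_i\|U^\top x_i\|\ge(1-\epsilon)\sqrt{2k/\pi}\,S_k. \tag{22}$$
Together with (4), these prove both approximation guarantees. Letting $\epsilon\to0$ proves (11), and (8) with $\tau=k$ proves sharpness.

For hardness, take the first $k$ rows of a Hadamard matrix of order $N$, where $k\le N<2k$. The resulting columns $v_a\in\{\pm1\}^k$ satisfy $N^{-1}\sum_av_av_a^\top=I$. Given $X$, let $X'$ have the columns $N^{-1}x_i\otimes v_a$.

Viewing a unit vector of $\mathbb R^m\otimes\mathbb R^k$ as a matrix $Z$ with $\|Z\|_F=1$,
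$$\frac1N\sum_{a,i}|x_i^\top Zv_a|\le L_1(X)\,\frac1N\sum_a\|Zv_a\|\le L_1(X).$$
Hence $L_1(X')\le L_1(X)$. Applying this bound to each column of a frame gives $L_k(X')\le kL_1(X)$. Applying it to a uniform unit vector in the span of a frame, and using (1), gives $R_k(X')\le\sqrt{\pi/2}\,\kappa_kL_1(X)$.

Conversely, let $u$ attain $L_1(X)$. The frame $u\otimes I_k$ maps $x_i\otimes v_a$ to $\langle u,x_i\rangle v_a$. Therefore
$$L_k(X')=kL_1(X),\qquad \sqrt k\,L_1(X)\le R_k(X')\le\sqrt{\pi/2}\,\kappa_kL_1(X).$$
A ratio $\beta$ for $L_k$ thus gives the ratio $\beta$ for $L_1$. A ratio $\beta$ for $R_k$ gives the ratio $\sqrt{2/\pi}\,\beta/\gamma_k$ for $L_1$. Theorem 1 completes the proof. ∎

Since $\kappa_k^2>k-1$, inequality (21) has a further consequence for R1-PCA. In expectation, the returned $k$-dimensional subspace achieves at least $1-\epsilon$ times the value of the *optimal* $(k-1)$-dimensional subspace.

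### C. Uniform Sampling

As in [1], the subspace can be learned from a small sample. Draw $c\ge k$ columns uniformly with replacement, and form $C=\sqrt{n/c}\,[x_{i_1}\cdots x_{i_c}]$. Run Algorithm 1 on $C$ inside a subspace of dimension $\min\{c,m\}$ that contains its columns. This takes $O(mc^2)+\operatorname{poly}(c,1/\epsilon)$ operations.

**Corollary 1.** *For every $X$, the resulting frame satisfies*
$$\mathbb E\,G(U;X)\ge(1-\epsilon)\sqrt{2/\pi}\,\max_{U'}G(U';X)-2\sqrt{k/c}\,\|X\|_F.$$

*Proof:* For a fixed frame $U'$, the quantity $G(U';C)=\|U'^\top C\|_1/\sqrt{ck}$ has mean $G(U';X)$. Compressing $P$ to a subspace containing the sampled columns preserves its feasibility and value in (3). Thus (22) and (4) give
$$\mathbb E\,G(U;C)\ge(1-\epsilon)\sqrt{2/\pi}\,\max_{U'}G(U';X).$$

For all frames $U'$ simultaneously, $G(U';C)-G(U';X)\le\sqrt{nk}\,\Delta$, where
$$\Delta=\sup_{\|u\|=1}\Big(\frac1c\sum_{a=1}^c|\langle u,x_{i_a}\rangle|-\frac1n\sum_{i=1}^n|\langle u,x_i\rangle|\Big).$$
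Let $\sigma_a$ be independent random signs. Symmetrization, followed by the contraction principle for the 1-Lipschitz function $|\cdot|$ [17, Ch. 4], gives
$$\mathbb E\Delta\le\frac2c\,\mathbb E\sup_{\|u\|=1}\sum_a\sigma_a|\langle u,x_{i_a}\rangle|\le\frac2c\,\mathbb E\Big\|\sum_a\sigma_ax_{i_a}\Big\|\le\frac{2\|X\|_F}{\sqrt{nc}}.$$
Combining these bounds proves the claim. ∎

## VI. Conclusions

We determined how well the projection and quantization stages of orthogonal binary hashing can be optimized together. At every code length, a fraction $2/\pi-\epsilon$ of the optimal retained energy is attainable in randomized polynomial time. No larger constant is attainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The rounding that achieves this gives up less than half a dimension, and it also settles the approximation threshold of R1-PCA.

The guarantees are multiplicative in the retained energy, not in the residual error. We have not measured retrieval precision, and Corollary 1 covers the sampling of columns but not of rows.
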